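# Explicit formulations of concentration risk

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when the worst case of an ordered measure of concentration can be written as a small linear program. An adversary distributes a given list of shock sizes over $n$ features. If the list has two distinct values, as in a budget model, $O(n^2)$ inequalities suffice. With three values, $2^{\Omega(\sqrt n)}$ inequalities can be necessary for every choice of strictly decreasing positive weights, although nearly tight cutting planes can still be found in randomized polynomial time. For such weights, a formulation of quasi-polynomial size exists if and only if all but polylogarithmically many shocks take one of two values.

## 1 Introduction

Bienstock and Sisson [6] de-risk solutions to an optimization problem by working with
$$\min\ c(x)+\Theta\,\Phi(x),\quad\text{s.t. } x\in P, \tag{1}$$
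where $\Theta>0$ and the *impact function* is
$$\Phi(x)\ \doteq\ \max_{z\in\mathcal Z}\ \sum_{k=1}^n\lambda_k\,\phi_{(k)}(x|z). \tag{2}$$
Here $\lambda_1\ge\dots\ge\lambda_n\ge0$, the set $\mathcal Z$ describes exogenous shocks, and $\phi_{(k)}$ is the $k^{th}$ largest of $n$ nonnegative *features*. They treat (1) with cutting planes, on the grounds that an explicit description of $\Phi$ could be unacceptably large.

In this paper we ask whether it has to be large. For a standard family of sets $\mathcal Z$ we either

- (a) give a small linear formulation, so that (1) can be handed to a solver in one piece, or
- (b) prove that none exists, whatever auxiliary variables are used.

### 1.1 Motivation

We consider features that are each exposed to a shock of their own:
$$\phi_i(x|z)=a_i(x)+z_i\,b_i(x),\qquad a_i(x),\,b_i(x)\ge0 .$$
Given $\zeta\in\mathbb R^n_+$, the *histogram set* $\mathcal Z(\zeta)$ is the convex hull of the permutations of $\zeta$. The modeler thus states how many shocks of each size occur, and the adversary decides where they fall. The budget set $\{z\in[0,1]^n:\sum_i z_i\le\Gamma\}$ used in [6], with $\Gamma$ integral, gives the same impact as a vector $\zeta$ with $\Gamma$ ones and $n-\Gamma$ zeros.

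The sum in (2) is convex in $z$. Hence $\Phi(x)=F(a(x),b(x))$, where
$$F(a,b)\ \doteq\ \max_{z,\sigma}\ \sum_{i=1}^n\lambda_{\sigma(i)}\,(a_i+z_ib_i), \tag{3}$$
with $z$ ranging over the permutations of $\zeta$ and $\sigma$ over those of $\{1,\dots,n\}$. Since $F$ is nondecreasing, a formulation of $F$ can be combined with any convex functions $a_i(x)$, $b_i(x)$.

An important special case is the multiplicative model $\phi_i(x|z)=(1+\delta_iz_i)\,x_i$, where $x_i\ge0$ is a load and $\delta_i\ge0$ is a fixed sensitivity. We denote its impact function by $\Phi_\delta$. Our upper bounds hold for $F$, and our lower bounds already hold for $\Phi_\delta$.

A *linear formulation of size $S$* of a set expresses it as a projection of a polyhedron defined by equations and $S$ inequalities. A *semidefinite formulation of size $S$* uses one linear matrix inequality of order $S$ instead. We write $\mathrm{xc}$ and $\mathrm{xc}_{\rm sdp}$ for the smallest sizes. For a function, these terms refer to its epigraph over the nonnegative orthant. Adding equations is free, so $\mathrm{xc}(\Phi_\delta)\le\mathrm{xc}(F)$.

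#### 1.1.1 Discussion of the direct approach

Each ingredient of (3) is easy on its own. With $z$ fixed, or with $\sigma$ fixed, (3) is an assignment problem, and its dual is a formulation of size $O(n^2)$. If all the $\delta_i$ are equal, as in the power grid experiments of [6], then $z$ and $\sigma$ both follow the order of the loads, and $\Phi_\delta$ is again an ordered sum.

In general, however, a shock changes the ranking of the features. Then (3) is a three-index assignment problem, and the usual dualization does not apply. A priori, this could be a weakness of that particular technique. We show that it is not.

#### 1.1.2 Our results

Three parameters of $\zeta$ matter:

- $d$, the number of distinct values;
- $h$, the multiplicity of the third most frequent value;
- $q$, the number of entries different from the two most frequent values.

If $d\le2$ we set $h=q=0$. We prove the following, where (ii) and (iii) hold for **every** choice of $\lambda_1>\dots>\lambda_n>0$.

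- (i) For all weights, $\mathrm{xc}(F)=O(n^{q+2})$ (Corollary 2.2).
- (ii) For some $\delta$, $\mathrm{xc}(\Phi_\delta)\ge2^{\Omega(\sqrt h)}$ (Theorem 3.3).
- (iii) For some $\delta$, $\mathrm{xc}(\Phi_\delta)\ge2^{\Omega(d/\log d)}$, and for some $\delta$, $\mathrm{xc}_{\rm sdp}(\Phi_\delta)\ge2^{d^{\Omega(1)}}$ (Theorem 3.5).

Together these give, for every histogram and all such weights (Corollary 3.6),
$$2^{\Omega\left((q/\log(q+2))^{1/3}\right)}\ \le\ \mathrm{xc}(F)\ \le\ O(n^{q+2}). \tag{4}$$

For example, take the Gini weights $\lambda_k\propto n+1-k$. The model "a tenth of the links suffer a full shock" has a formulation of size $O(n^2)$. The model "a tenth suffer a full shock and another tenth suffer half a shock" can require size $2^{\Omega(\sqrt n)}$. Good cuts for the second model are nevertheless easy to compute (Observation 3.7).

Section 1.2 reviews the literature, Section 2 contains the formulations, and Section 3 contains the lower bounds, which are the main contribution.

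### 1.2 Review of prior work

Linear formulations of ordered sums without uncertainty are due to Ogryczak and Tamir [21] and Ogryczak and Śliwiński [20]. Goemans [10] showed that sorting networks give size $O(n\log n)$. For a single linear function, the robust counterpart under a budget is due to Bertsimas and Sim [4]. Histogram, or multi-band, models appear in Bienstock [5], and Büsing and D'Andreagiovanni [7] gave a compact counterpart for any number of bands. For linear functions, then, a third shock size causes no difficulty.

Robust counterparts of sums of maxima are studied by Gorissen and den Hertog [12] and by Ardestani-Jaafari and Delage [1], who identify special cases with exact reformulations. Other work applies ordered weights to a list of scenarios [3] or to outcomes with uncertain probabilities [15]. We know of no earlier superpolynomial lower bound on formulations of (3).

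The closest precedent for Section 2 comes from voting theory. Manurangsi and Sornat [18] and Avramidis, Lassota, Schmidt-Kraepelin and Vetta [2] recently showed how to compute Thiele rules on voter-interval elections. That problem is to choose $\Gamma$ intervals so as to maximize a nondecreasing concave measure of coverage, and its natural relaxation has an integral optimum. If feature $i$ is viewed as the interval $[a_i,a_i+b_i)$, this is the integrality behind Theorem 2.1, and the credit for it is theirs. We give a short separate proof, using Madow's systematic sampling [17], and derive the robust counterpart.

Our lower bounds are reductions from three known results.

- **(A)** (Jia, Svensson and Yuan [14].) Let $G_m$ be the bipartite multigraph with $m$ nodes on each side and with one red and one blue edge between any two nodes on opposite sides. For each $m$ there is an $R$ such that the convex hull of the perfect matchings of $G_m$ with exactly $R$ red edges has $\mathrm{xc}\ge2^{\Omega(m)}$.
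- **(B)** (Göös, Jain and Watson [11].) There are $m$-node graphs of bounded degree whose stable set polytopes have $\mathrm{xc}\ge2^{\Omega(m/\log m)}$.
- **(C)** (Lee, Raghavendra and Steurer [16].) There are $m$-node graphs whose stable set polytopes have $\mathrm{xc}_{\rm sdp}\ge2^{m^{\Omega(1)}}$.

The difficulty in using them is that (3) contains no graph. The vectors $\lambda$ and $\zeta$ are prescribed, every assignment is allowed, and only two numbers per feature can be chosen.

## 2 Formulations

For a budget set with integral $\Gamma$, we show that $\Phi_L\ge F(a,b)$ holds if and only if there are $u,\beta\in\mathbb R^n$ and $\mu\in\mathbb R$ with
$$\begin{aligned}
\Phi_L&\ \ge\ \Gamma\mu+\textstyle\sum_iu_i+\sum_k\beta_k,\\
u_i+\beta_k&\ \ge\ \lambda_k\,a_i&&\forall\, i,k,\\
u_i+\beta_k+\mu&\ \ge\ \lambda_k\,(a_i+b_i)&&\forall\, i,k.
\end{aligned}\tag{5}$$
This is the assignment formulation of an ordered sum [9], with one more variable, $\mu$, that prices a shock.

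### 2.1 Analysis of formulation (5)

For $v\in\mathbb R^n_+$ write $\langle v\rangle\doteq\sum_k\lambda_kv_{(k)}$. Let $\Lambda:[0,n]\to\mathbb R$ be linear between consecutive integers, with $\Lambda(k)=\lambda_1+\dots+\lambda_k$. Then
$$\langle v\rangle=\int_0^\infty\Lambda\big(|\{i:v_i>\theta\}|\big)\,d\theta. \tag{6}$$

**Theorem 2.1** *Let $\Gamma\in\{0,\dots,n\}$, and let $v_{ij}\ge0$ for $1\le i\le n$ and $j\in\{0,1\}$. The maximum of $\langle(v_{i,z_i})_i\rangle$ over $z\in\{0,1\}^n$ with $\sum_iz_i=\Gamma$ equals*
$$\min\Big\{\Gamma\mu+\sum_iu_i+\sum_k\beta_k\ :\ u_i+\beta_k+j\mu\ge\lambda_kv_{ij}\ \ \forall\, i,j,k\Big\}. \tag{7}$$

PROOF: The dual of (7) maximizes $\sum_{i,j,k}\lambda_kv_{ij}y_{ijk}$ over $y\ge0$ with
$$\sum_{j,k}y_{ijk}=1\ \ \forall i,\qquad\sum_{i,j}y_{ijk}=1\ \ \forall k,\qquad\sum_{i,k}y_{i1k}=\Gamma .$$
Its best integral point attains the maximum in the statement. So it suffices to round an optimal $y$ without loss. Both optimal values are continuous in $\lambda$, and we may assume $\lambda_n>0$.

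Let $(u,\beta,\mu)$ be optimal for (7), with the features numbered so that $u_1\ge\dots\ge u_n$. Put $p_{ij}=\sum_ky_{ijk}$ and $\psi(v)=\max_k(\lambda_kv-\beta_k)$. The function $\psi$ is strictly increasing. Feasibility and complementary slackness give
$$\psi(v_{ij})=u_i+j\mu\quad\text{whenever }p_{ij}>0. \tag{8}$$

Let $Q_i=\sum_{i'\le i}p_{i'1}$, let $U$ be uniform on $[0,1)$, and set
$$z_i=\lfloor Q_i+U\rfloor-\lfloor Q_{i-1}+U\rfloor .$$
Then $z_i=j$ with probability $p_{ij}$, and $\sum_iz_i=\Gamma$. Moreover, the sum of the $z_i$ over a fixed interval of indices takes at most two values, which are consecutive integers.

Fix $\theta\ge0$. Let $\nu=|\{i:v_{i,z_i}>\theta\}|$ and $m_j=|\{i:u_i+j\mu>\psi(\theta)\}|$. By (8) and the ordering of the $u_i$, almost surely
$$\nu=\sum_{i\le m_0}(1-z_i)+\sum_{i\le m_1}z_i .$$
This is $m_0$ plus or minus an interval sum. So $\nu$ is confined to two consecutive integers, and $\mathbb E\Lambda(\nu)=\Lambda(\mathbb E\nu)$.

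Put $r_k=\sum_{(i,j):v_{ij}>\theta}y_{ijk}\in[0,1]$. Then $\mathbb E\nu=\sum_kr_k$. Since $\lambda$ is nonincreasing,
$$\mathbb E\Lambda(\nu)=\Lambda\Big(\sum_kr_k\Big)\ \ge\ \sum_k\lambda_kr_k .$$
Integrating over $\theta$ and using (6), we obtain $\mathbb E\langle(v_{i,z_i})_i\rangle\ge\sum_{i,j,k}\lambda_kv_{ij}y_{ijk}$. ∎

Taking $v_{ij}=a_i+jb_i$ shows that (5) is exact.

**Corollary 2.2** *For all $\lambda$ and $\zeta$, $\mathrm{xc}(F)=O(n^{q+2})$.*

PROOF: Let $\zeta^-<\zeta^+$ be the two most frequent values, and let $\Gamma$ be the multiplicity of $\zeta^+$. (If $d=1$, take $\zeta^-=\zeta^+$ and $\Gamma=0$.) There are at most $n^q$ ways to assign the other $q$ entries to distinct features. Fix one of them.

For a feature that receives such an entry $z_i$, put $v_{i0}=v_{i1}=a_i+z_ib_i$. For every other feature put $v_{i0}=a_i+\zeta^-b_i$ and $v_{i1}=a_i+\zeta^+b_i$. Since $\Gamma\le n-q$ and $v_{i1}\ge v_{i0}$, some maximizer in Theorem 2.1 spends the whole budget on features of the second kind.

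Thus (7) represents, with $O(n^2)$ inequalities, the maximum in (3) under the fixed assignment. The epigraph of $F$ is the intersection of these epigraphs. ∎

**Example.** A fractional budget $\Gamma$ corresponds to $\zeta=(1,\dots,1,\Gamma-\lfloor\Gamma\rfloor,0,\dots,0)$. Here $q\le1$, so size $O(n^3)$ suffices.

### 2.2 Note: the case of few distinct weights

**Observation 2.3** *If $\lambda$ has $\omega$ distinct entries, then $\mathrm{xc}(F)=O\big(\omega dn\,(n+1)^{\omega d}\big)$. For the average of the top $K$ features, $\mathrm{xc}(F)=O(dn)$.*

PROOF: Fix the table that records how many features receive each combination of a weight and a shock size. Then (3) is a transportation problem, whose dual has $\omega dn$ inequalities. There are at most $(n+1)^{\omega d}$ tables. For a top-$K$ average we need only the table that pairs the $K$ largest shocks with the nonzero weights. ∎

Some assumption on the weights is therefore needed for a lower bound.

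## 3 Lower bounds

Throughout this section $\lambda_1>\dots>\lambda_n>0$. We write $w_k\doteq\lambda_{n+1-k}$ for the weights in increasing order, and $\rho\doteq w_n/w_1$.

### 3.1 Preliminary discussion

We will find a point at which the adversary has many optimal responses, and these responses will form a hard polytope. The first lemma shows that this suffices. It is a standard duality argument; compare [13].

**Lemma 3.1** *Let $\Phi:\mathbb R^n\to\mathbb R$ be convex and let $\bar x$ have positive entries. If $\Phi$ has a linear (semidefinite) formulation of size $S$, then the subdifferential $\partial\Phi(\bar x)$ has one of size at most $S$.*

PROOF: Write the epigraph as the projection to $(x,t)$ of $\{(x,t,y,Y)\in\mathcal L:Y\in\mathcal K\}$. Here $\mathcal L$ is an affine space and $\mathcal K$ is the nonnegative (semidefinite) cone of order $S$. The smallest face of $\mathcal K$ containing all feasible $Y$ is isomorphic to a cone of the same kind and of no larger order. Passing to it, we may assume strict feasibility.

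Since $\bar x$ is interior to the orthant, $g\in\partial\Phi(\bar x)$ if and only if the function $t-\Phi(\bar x)-g^T(x-\bar x)$ has minimum $0$ on the feasible set. By strong conic duality, this holds if and only if the function coincides on $\mathcal L$ with $W\bullet Y$ for some $W\in\mathcal K$, where $\bullet$ is the inner product. This coincidence is a system of linear equations in $(g,W)$. ∎

We describe the adversary's responses by a puzzle on the real line. A **layout** consists of the following.

- *Levels* $\zeta^1<\dots<\zeta^s$, with $s\ge2$, chosen among the values occurring in $\zeta$.
- Integer *quotas* $n_1,\dots,n_s\ge0$, where $n_j$ is at most the multiplicity of $\zeta^j$. We put $N=\sum_jn_j$.
- *Lengths* $\ell_1,\dots,\ell_{s-1}>0$.
- $N$ *switches*. A switch has a type $j<s$ and two *positions*, $p$ and $p+\ell_j$. When *low*, it has level $\zeta^j$ and sits at $p$. When *high*, it has level $\zeta^{j+1}$ and sits at $p+\ell_j$.
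- $N$ *cells* $C_k=[t_{k-1},t_k]$, where $t_0\le t_1\le\dots\le t_N$. A cell may be a single point.

We require that all positions lie in $(t_0,t_N)$, that no cell contain both positions of one switch, and that
$$\kappa_{j+1}>\rho\,\kappa_j\quad(1\le j\le s-2),\qquad\text{where }\ \kappa_j\doteq\frac{\ell_j}{\zeta^{j+1}-\zeta^j}. \tag{9}$$
Condition (9) holds as soon as each length is large enough compared with the previous one.

A **placement** declares each switch low or high and matches the switches bijectively to the cells. Every switch must sit in its cell, and exactly $n_j$ switches must have level $\zeta^j$. A switch is *visible* if each of its two positions lies in only one cell.

### 3.2 Analysis of layouts

**Lemma 3.2** *Consider a layout that has a placement, and a set $J$ of visible switches. Let $\Pi\subset\mathbb R^J$ be the convex hull, over all placements, of the vectors indicating which switches in $J$ are high. Then there is a $\delta$ such that*
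$$\mathrm{xc}(\Phi_\delta)\ge\mathrm{xc}(\Pi)\quad\text{and}\quad\mathrm{xc}_{\rm sdp}(\Phi_\delta)\ge\mathrm{xc}_{\rm sdp}(\Pi).$$

PROOF: We first construct prices for the shocks and the weights. We then choose features for which these prices are tight exactly at the placements.

*Prices for shocks.* Choose $0<\kappa_0<\kappa_1/\rho$ and $\kappa_s>\rho\kappa_{s-1}$. Let $\mu(\cdot)$ be a convex piecewise linear function with breakpoints $\zeta^1,\dots,\zeta^s$ and successive slopes $\kappa_0,\dots,\kappa_s$.

*Prices for weights.* Let $\zeta_{\max}$ be the largest entry of $\zeta$. Append cells $C_k=[t_{k-1},t_k]$ for $N<k\le n$, each of length $2+\kappa_s\zeta_{\max}$. Then extend $C_1$ to $-\infty$ and $C_n$ to $+\infty$.

Let $\psi:\mathbb R\to\mathbb R$ be an increasing bijection whose inverse has slope $1/w_k$ on $C_k$. It is convex and piecewise linear. The function $w_kv-\psi(v)$ increases strictly while $\psi(v)$ lies to the left of $C_k$, is constant while $\psi(v)\in C_k$, and decreases strictly afterwards. Denoting its maximum by $\beta_k$, we have
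$$w_kv\le\psi(v)+\beta_k,\quad\text{with equality if and only if }\psi(v)\in C_k. \tag{10}$$

We now choose the pairs $(a_i,b_i)$. Write $f_i(z)\doteq\psi(a_i+zb_i)-\mu(z)$ for $0\le z\le\zeta_{\max}$.

*Switches.* Features $1,\dots,N$ represent the switches. If switch $i$ has type $j$ and low position $p$, define $a_i$ and $b_i>0$ by
$$\psi(a_i+\zeta^jb_i)=p,\qquad\psi(a_i+\zeta^{j+1}b_i)=p+\ell_j .$$
Since $\mu(\zeta^{j+1})-\mu(\zeta^j)=\ell_j$, we have $f_i(\zeta^j)=f_i(\zeta^{j+1})$.

The slopes of $z\mapsto\psi(a_i+zb_i)$ lie in $[w_1b_i,w_nb_i]$. This interval contains the average slope $\kappa_j$ over $[\zeta^j,\zeta^{j+1}]$, so it is contained in $[\kappa_j/\rho,\rho\kappa_j]$. By (9) and the choice of $\kappa_0$ and $\kappa_s$, the function $f_i$ increases strictly to the left of $\zeta^j$ and decreases strictly to the right of $\zeta^{j+1}$.

Between these two points $f_i$ is convex. It is not affine there, because no cell contains both $p$ and $p+\ell_j$. Hence the maximizers of $f_i$ are exactly $\zeta^j$ and $\zeta^{j+1}$.

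*Fillers.* Remove $n_j$ copies of each $\zeta^j$ from $\zeta$, and call the remaining entries $\hat z_{N+1},\dots,\hat z_n$. For $i>N$ choose $a_i$ with $\psi(a_i)=t_{i-1}+1$. Choose $b_i$ so that $w_ib_i$ is the average of the left and right slopes of $\mu$ at $\hat z_i$.

Since $0<w_ib_i\le\kappa_s$, the point $\psi(a_i+zb_i)$ stays in the interior of $C_i$ for $0\le z\le\zeta_{\max}$. So $f_i$ is concave, and $\hat z_i$ maximizes it. If $\hat z_i$ is one of the levels, it is the only maximizer.

*Optimal responses.* Let $z$ be a permutation of $\zeta$ and let $\sigma$ be a permutation of $\{1,\dots,n\}$. By (10), and since $\sum_i\mu(z_i)=\sum_i\mu(\zeta_i)$,
$$\sum_iw_{\sigma(i)}(a_i+z_ib_i)\ \le\ \sum_k\beta_k+\sum_i\mu(\zeta_i)+\sum_i\max f_i\ \doteq\ V. \tag{11}$$
Equality holds if and only if, for every $i$, the value $z_i$ maximizes $f_i$ and $\psi(a_i+z_ib_i)\in C_{\sigma(i)}$.

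Any placement attains equality once we set $z_i=\hat z_i$ and $\sigma(i)=i$ for the fillers.

Conversely, suppose that equality holds. Each filler is then in its own cell, so the switches occupy $C_1,\dots,C_N$. The entries of $\zeta$ that are not levels can go only to fillers whose $\hat z_i$ is not a level. There are exactly as many such fillers as such entries, so these fillers take nothing else. Every other filler takes $\hat z_i$. This leaves exactly $n_j$ copies of $\zeta^j$ for the switches, which therefore form a placement.

*Conclusion.* Adding the same constant to every $a_i$ changes the left-hand side of (11) by an amount independent of $(z,\sigma)$. So we can make $a$ positive without changing the optimal responses. Put $\bar x=a$ and $\delta_i=b_i/a_i$.

Then $\partial\Phi_\delta(\bar x)$ is the convex hull of the vectors $g$ given by $g_i=w_{\sigma(i)}(1+\delta_iz_i)$, where $(z,\sigma)$ is an optimal response. For a visible switch, $g_i$ has one value when the switch is low and a larger value when it is high. Thus $\Pi$ is an affine image of $\partial\Phi_\delta(\bar x)$, and Lemma 3.1 applies. ∎

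**Remark.** The constant added in the last step may be arbitrarily large. So the lower bounds hold with arbitrarily small sensitivities $\delta_i$.

### 3.3 Three frequent values

With three levels there are two types of switches. The long switches will select a perfect matching, and the short ones will count its red edges.

**Theorem 3.3** *If three distinct values each occur at least $h$ times in $\zeta$, then $\mathrm{xc}(\Phi_\delta)\ge2^{\Omega(\sqrt h)}$ for some $\delta$.*

PROOF: Let $m=\lfloor\sqrt{h/3}\rfloor$, and let $R\in\{0,\dots,m\}$ be as in (A). Use the three values as levels.

*The layout.* For each row $r\in\{1,\dots,m\}$ and column $c\in\{1,\dots,2m\}$, create a *site* at
$$\tau(r,c)=4(mc+r).$$
The sites are consecutive multiples of $4$, ordered by column first. The site $\tau$ owns the interval $[\tau-2,\tau+2]$. If $c\in\{1,2m\}$ this interval is one cell. Otherwise it is cut at $\tau$ into two cells. The switches are as follows.

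- For $c<2m$, the switch $A(r,c)$ has type 1 and low position $\tau(r,c)$. We take $\ell_1=4m$, so its high position is $\tau(r,c+1)$.
- For every $c$, the switch $B(r,c)$ has type 2 and low position $\tau(r,c)-1$. We take $\ell_2$ so large that (9) holds and the high positions of these switches lie to the right of all cells defined so far.

Add $m$ further cells $H_1,\dots,H_m$. The interior of $H_u$ contains the high positions of the switches $B(r,c)$ with $c\in\{2u-1,2u\}$, and $H_u$ contains no other position. This is possible because the sites are ordered by column first.

There are $4m^2-m$ cells and equally many switches, and every $B(r,c)$ is visible. The quotas are
$$n_1=m^2-R,\qquad n_2=3m^2-2m+R,\qquad n_3=m .$$
They add up to $4m^2-m$, and each is at most $3m^2\le h$.

*Placements within a row.* Row $r$ owns $4m-2$ cells, which only its own switches can fill. Its $2m-1$ switches of type 1 never leave these cells. So exactly one of its $2m$ switches of type 2 is high, say $B(r,c_r)$.

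For $c<2m$, the first $c$ sites of the row own $2c-1$ cells. They receive

- the $c-1$ switches $A(r,1),\dots,A(r,c-1)$, whatever their states;
- $c$ switches of type 2 if $c_r>c$, and $c-1$ of them otherwise;
- the switch $A(r,c)$, if it is low.

Therefore
$$A(r,c)\text{ is low}\iff c\ge c_r. \tag{12}$$

Conversely, for any $c_r$, the states in (12) give every site of the row as many switches as it has cells. These switches can be matched to the cells, because a switch of type 1 lies in all cells of the site where it sits.

*Placements of the whole layout.* The cells $H_u$ are each filled once if and only if $r\mapsto\lceil c_r/2\rceil$ is a bijection. Read $B(r,2u-1)$ as the blue edge between $r$ and $u$ in $G_m$, and $B(r,2u)$ as the red edge. The high switches of type 2 then form a perfect matching.

If this matching has $R'$ red edges, then
$$\sum_rc_r=\sum_{u=1}^m(2u-1)+R'=m^2+R'.$$
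By (12), the number of switches at level $\zeta^1$ is $\sum_r(2m-c_r)=m^2-R'$. The number at level $\zeta^3$ is $m$. So the quotas are met if and only if $R'=R$.

Take $J$ to be the set of switches of type 2. Then $\Pi$ is the polytope in (A), and Lemma 3.2 completes the proof. ∎

**Comment.** The same layout shows that two budgets are already too many. Let $n=4m^2-m$, and give the two types of switches separate budget sets, with budgets $m^2-m+R$ and $m$. Define $a_i,b_i$ by $\psi(a_i)=p$ and $\psi(a_i+b_i)=p+\ell_j$. Over feasible $z\in\{0,1\}^n$, the sum $\sum_i\psi(a_i+z_ib_i)$ is largest exactly when both budgets are exhausted. By (10), the optimal responses are again the placements. So size $2^{\Omega(\sqrt n)}$ is needed when the features form two groups with one budget each.

### 3.4 Many distinct values

When no third value is frequent, the quotas are too small for counting. We use them instead to tie switches together in pairs.

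**Lemma 3.4** *Consider $M$ equations in binary variables $\xi$, each stating that a sum of at least two distinct variables equals $1$. Suppose that every variable occurs, and let $L$ be the total number of occurrences. If $d\ge4L$, there is a layout with a visible switch for each variable such that the following holds. The vectors indicating which of these switches are low, taken over all placements, are exactly the solutions $\xi$.*

PROOF: Use any $4L$ distinct values as levels, each with quota $1$. For each odd $j$ there will be two switches of type $j$, called a *pair*. There are no switches of even type. The quotas then say precisely that one switch of each of the $2L$ pairs is high.

*The layout.* Order the occurrences of each variable cyclically, and let $o'$ be the successor of the occurrence $o$. We list the pairs in order of increasing type.

- The first $L$ pairs are $(X_o,Y_o)$, one for each occurrence $o$. If $o$ lies in equation $r\in\{1,\dots,M\}$, the low position of $X_o$ is $r$. The low position of $Y_o$ is $0$.
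- The last $L$ pairs are *links*, again one for each $o$. The two low positions of the link of $o$ are the high position of $X_o$ and the high position of $Y_{o'}$.

Choose the lengths one after another. Make each so large that (9) holds and both high positions of each pair exceed $M$ and all high positions of earlier pairs. We can then choose cells as follows, with no cell containing any position other than those indicated:

- $L-M$ cells containing $0$, all but the outermost being the single point $\{0\}$;
- one cell around each of the points $1,\dots,M$;
- one cell around each of the $2L$ high positions of the switches $X_o$ and $Y_o$;
- for each link, one cell around both of its high positions.

This gives $4L$ cells for $4L$ switches, and every $X_o$ is visible.

*From placements to solutions.* Consider the two cells around the high positions of $X_o$ and $Y_{o'}$. Only these two switches and the link of $o$ can fill them. The link fills exactly one, so exactly one of $X_o$ and $Y_{o'}$ is high. Exactly one of $X_{o'}$ and $Y_{o'}$ is also high. Hence $X_o$ and $X_{o'}$ have the same state.

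Set a variable to $1$ when its switches $X_o$ are low. The cell around $r$ is filled exactly once, so equation $r$ holds.

*From solutions to placements.* Given a solution, make $X_o$ low exactly when its variable equals $1$, and give $Y_o$ the opposite state. Then $M$ of the $X_o$ are low, and they fill the cells around $1,\dots,M$. Exactly $L-M$ of the $Y_o$ are low, and they fill the cells containing $0$.

Exactly one of the two low positions of each link is still vacant. The link puts one switch there and sends the other to its own cell. This is a placement.

Finally, represent each variable by any one of its switches $X_o$. ∎

**Theorem 3.5** *Suppose that $\zeta$ has $d$ distinct values. Then $\mathrm{xc}(\Phi_\delta)\ge2^{\Omega(d/\log d)}$ for some $\delta$, and $\mathrm{xc}_{\rm sdp}(\Phi_\delta)\ge2^{d^{\Omega(1)}}$ for some $\delta$.*

PROOF: Given a graph with $m$ nodes and $e$ edges, write $\xi_u+\xi'_u=1$ for each node $u$, and $\xi_u+\xi_v+\xi_{uv}=1$ for each edge $uv$. The convex hull of the binary solutions projects onto the stable set polytope, and $L=2m+3e$.

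The condition $4L\le d$ allows $m=\Omega(d)$ for the bounded-degree graphs in (B), and $m=\Omega(\sqrt d)$ for the graphs in (C). Now apply Lemmas 3.4 and 3.2. ∎

**Corollary 3.6** *The bounds (4) hold for every $\zeta$. In particular, a sequence of models with strictly decreasing positive weights has $\mathrm{xc}(F)\le2^{(\log n)^{O(1)}}$ if and only if $q\le(\log n)^{O(1)}$.*

PROOF: The upper bound is Corollary 2.2. For the lower bound we may assume that $q$ is large. We have $q\le hd$ and $d\le q+2$. Therefore
$$\max\Big\{\sqrt h,\ \frac d{\log d}\Big\}\ \ge\ \Big(\frac{hd}{\log d}\Big)^{1/3}\ \ge\ \Big(\frac q{\log(q+2)}\Big)^{1/3}.$$
Apply Theorem 3.3 or Theorem 3.5, according to which term attains the maximum. ∎

### 3.5 Consequences for cutting planes

Every response $(z,\sigma)$ yields the valid cut $\Phi_L\ge\sum_i\lambda_{\sigma(i)}\phi_i(x|z)$. The greedy method of [6] uses an optimal response. Nearly optimal responses remain easy to find for the three-valued histograms of Theorem 3.3.

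**Observation 3.7** *For fixed $d$ and rational data, a response of value at least $(1-\epsilon)F(a,b)$ can be found in randomized time polynomial in the input size and $1/\epsilon$. If $d$ is unrestricted, evaluating $F$ exactly is NP-hard.*

PROOF: Join feature $i$ to rank $k$ by $d$ edges, one of each color. The colors correspond to the values $z$ in $\zeta$, and the edge of color $z$ has profit $\lambda_k(a_i+zb_i)$. The responses are the perfect matchings with prescribed color counts. Every edge lies in such a matching, so the largest profit $p_{\max}$ is at most $F(a,b)$.

Round the profits down to multiples of $\epsilon p_{\max}/n$. This loses at most $\epsilon F(a,b)$. In these units, every matching has integer profit less than $T=\lfloor n^2/\epsilon\rfloor+1$.

Add $T(n+1)^{j-1}$ to the profit of each edge of the $j^{th}$ color. The total weight of a perfect matching now determines both its profit and its color counts. A perfect matching of prescribed weight can be found in randomized time polynomial in $n$ and the largest weight [19, 8]. We try all $T$ possible profits.

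For the second claim, start from a system as in Lemma 3.4. Deciding whether it has a solution is the NP-complete exact cover problem. Take $n=4L$, $\lambda_k=n+1-k$, $\zeta=(1,\dots,n)$ and $\ell_j=(4n)^j$. These lengths meet the requirements of Lemma 3.4, and all numbers in the proof of Lemma 3.2 can be computed in polynomial time. The bound $V$ in (11) is attained if and only if a placement exists, that is, if and only if the system has a solution. ∎

**Discussion points.**

(i) Suppose that $\lambda_1>\dots>\lambda_K>0$ and the remaining weights vanish. Fixing $n-K$ loads at zero leaves a model with $K$ features and the $K$ largest entries of $\zeta$. The lower bounds apply to that model.

(ii) The lower bounds concern exact formulations and worst-case sensitivities $\delta$. Exactness matters. Round each weight up to a power of $1+\epsilon$, and then up to $\epsilon\lambda_1/n$ if it is smaller than that. This changes $F$ by a factor of at most $1+2\epsilon$. For fixed $d$ and $\epsilon$, Observation 2.3 then gives an approximate formulation of size $n^{O(\log n)}$.

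(iii) The bounds (4) do not locate the threshold for polynomial, as opposed to quasi-polynomial, size. We also leave open whether three-valued histograms have small semidefinite formulations.
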